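# Snuffy: Hiding Conversions Behind a Shared Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The W3C Attribution API protects a user's ad impressions with a privacy budget that all sites share, managed by the Big Bird algorithm. Its guarantee treats conversions as public. Yet conversions are what spend the budget, so the budget's state records where the user has been. We ask how much other sites can learn from this state, and what it costs to stop them.

With a window of $w$ epochs, one arbitrarily cheap conversion can leak nearly $2w$ times Big Bird's global budget. Under pure differential privacy we find the smallest possible leak exactly. On the open web it is $w$ times the per-site quota, however large the global budget is.

Approximate privacy removes this barrier. We present Snuffy, a budget manager that hides a visit by enlarging the global budget by $\tilde O(w^{3/4})$ per-site quotas. We prove that the exponent $3/4$ is optimal among managers that, like Big Bird, treat epochs separately and ignore calls that match nothing. The proof rests on a new inequality for random sequences whose law barely changes when one term is deleted.

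## 1 Introduction

The Attribution API [3] lets a site measure which ads preceded a purchase. The browser stores ad impressions by epoch and releases noisy reports about them. Tholoniat et al. [1] showed that separate budgets for each querier do not give a sound guarantee. Their system, Big Bird, enforces one global budget per epoch and adds quotas that keep Sybil domains from draining it. The draft standard has adopted this design.

Big Bird's theorem compares two worlds with different impressions and identical conversions. It does not cover the following situation. A user books an appointment on *clinic.ex*, an honest site that shares nothing. The site measures the conversion, which draws on the global budgets of up to $w$ epochs. Other sites then find less budget left. Can they tell that the visit happened? If so, can a better manager prevent it?

*Contribution 1:* We show that they can tell, and that under pure differential privacy (DP) this cannot be avoided. With Big Bird's default parameters, a conversion of negligible cost has privacy loss close to $14w$ (Thm. 3.1). We then compute the least loss achievable by any manager that serves normal workloads and has a finite global guarantee. With per-site quota $\epsilon$ and an unlimited supply of sites, it is exactly $w\epsilon$ (Thm. 3.2).

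*Contribution 2:* We determine the cost of hiding a visit under $(\alpha,\delta)$-DP. The cost is *headroom*: the number of per-site quotas by which the global budget exceeds normal demand. Our manager, Snuffy, needs headroom $\tilde O((w/\alpha^2)^{3/4})$ (Thm. 4.2). Composition over $w$ epochs suggests that $\sqrt w$ should suffice. We prove that it does not for any manager that handles each epoch locally, even if the epochs share randomness (Thm. 4.3). A manager that also counts unmatched visits can reach $\tilde O(\sqrt w)$ (Thm. 4.4), so locality has a polynomial price.

## 2 Background

### 2.1 Requests and Reports

A device holds a set $F_e$ of impressions for each epoch $e$. Each impression was shown on an *impression site*. A *request* comes from a conversion site and specifies a window among the last $w$ epochs, a set of relevant impressions, an attribution function $A$ of those impressions, and a *cost* $a$. Emptying one epoch changes $A$ by at most $a$ in $\ell_1$. The request *matches* $e$ if $e$ is in its window and $F_e$ contains a relevant impression.

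The device returns a *report*. The site sees an *answer*, which is the report plus Laplace noise in each coordinate. We choose units so that the noise has scale 1. Answers to single reports are permitted by the query model of [1]. As in the current API, each conversion site is its own querier, with quota $\epsilon\in(0,1]$ per epoch.

### 2.2 Big Bird Accounting

Following Cookie Monster [2], Big Bird charges only matched epochs. For each one it tries to debit the requesting site's quota, the quota of every matched impression site, and the global budget. If any debit fails, none is made, and the epoch is dropped from the report. Single-epoch requests can receive a discount, but none used in our attacks does.

The quotas are sized for workloads with at most $N$ conversion sites per epoch and at most $n$ per impression site. Two of Big Bird's design rules matter here. Limits follow privacy loss rather than the number of API calls, and every check concerns a single epoch [1, §4.2–4.3].

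## 3 Contribution 1: Conversion Privacy Analysis

### 3.1 System Model

A *visit* is a finite sequence of requests from one site, made under its own user action. A *manager* is any randomized online algorithm that produces reports. It sees the impressions, the requests in order, and the current epoch. It has no finer clock and does not see the noise.

Two laws are *$(\alpha,\delta)$-close* if $P(S)\le e^\alpha Q(S)+\delta$ for every event $S$, and likewise with $P$ and $Q$ exchanged.

**Utility.** A request is *normal* if the following hold in each epoch it matches, counting the request itself:

- its site has requested total cost at most $\epsilon$;
- at most $N$ sites have matched the epoch;
- at most $n$ sites have matched any one impression site.

A manager is *faithful* if it reports the exact value of $A$ on every normal request. We allow any $N,n\ge1$.

**Impression privacy.** A manager has *headroom $H$* if emptying one $F_e$ leaves the joint law of all answers $((N+H)\epsilon,0)$-close, even for adaptive sites. This is Big Bird's global guarantee with capacity $(N+H)\epsilon$.

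**Conversion privacy.** Fix the impressions and a finite schedule of visits. Fix one *hidden visit* in the schedule, together with its site and its requests. A coalition of all other sites chooses the remaining visits adaptively and pools their answers. In world 1 the hidden visit occurs, and in world 0 it is skipped. The coalition never sees the hidden site's answers. A manager is *$(\alpha,\delta)$-conversion-private* if the coalition's two views are always $(\alpha,\delta)$-close.

With per-site budgets alone, $\alpha=\delta=0$. Any loss is therefore caused by sharing.

### 3.2 Failure Mode: One Conversion Starts a Cascade

> **Theorem 3.1 (Big Bird amplifies cheap conversions; proof in §A.1).** Let the impression-site quota be $n\epsilon$ and the global budget $G\epsilon$, for integers $G\ge n\ge1$. For every $a\in(0,\epsilon/2]$, there is a hidden visit with one request of cost $a$ whose pure privacy loss against a nonadaptive coalition of $G$ sites is
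> $$w\,\big(2(G-n+1)\epsilon-a\big).$$
> No hidden visit has loss above $2wG\epsilon$.

The hidden request takes just enough quota to make one later request fail. That failure frees quota for a second request, whose success blocks a third, and so on.

The defaults of [1] are $\epsilon=1$, $n=2$ and $G=8$, which give loss $(14-a)w$. For $w=30$, the attack shifts 390 answers by a full noise scale each. The Bhattacharyya coefficient of the two views is then at most $(1.5e^{-1/2})^{390}<10^{-15}$, which also bounds the error of the best test. As usual in DP, this is a worst case over the device's contents.

### 3.3 The Optimal Pure Guarantee

> **Theorem 3.2 (Exact price of a shared budget; proof in §A.2).** Suppose there are $K>N$ conversion sites and $0\le H\le K-N$. The least $\alpha$ for which some faithful manager with headroom $H$ is $(\alpha,0)$-conversion-private is
> $$\alpha^*=w\epsilon\Big(1-\frac{H}{K-N}\Big).$$
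> With infinitely many sites, $\alpha^*=w\epsilon$ for every finite $H$.

The lower bound allows randomization, coupling across epochs, and arbitrary changes to abnormal reports. The optimal manager grants requests partially and never refunds a quota. Its open-web version needs no headroom and keeps Big Bird's bound on depletion.

**Takeaways.** Partial grants reduce the loss in the example above from about $14w$ to $w$. On the open web, no further improvement is possible under pure DP.

## 4 Contribution 2: Hiding Conversions with Snuffy

We keep pure DP for impressions and ask for approximate DP for conversions.

### 4.1 Candidate Approaches

This subsection gives intuition only.

**Use a secret cutoff.** Each epoch could admit a random number of sites, spread over a range of width $H$. Suppose the hidden visit lies between two coalition visits. The cutoff then falls between those two about twice as often as it otherwise would. The coalition sees this in about $2w/H$ epochs instead of $w/H$, so $H$ must be of order $w$.

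**Fade steadily.** Each epoch could lower its admission probability by $1/H$ per site. A hidden visit then shifts about $H$ later probabilities by $1/H$ each. This yields information of order $1/H$ per epoch, and again $H$ must be of order $w$.

### 4.2 Snuffy Design

**Key insight: overlapping steps.** Snuffy lowers the admission probability along a random staircase. Each applicant causes a step of size $d$ with probability $q$. An observer needs about $1/d^2$ verdicts to notice a step, so when $d^2\approx q$ one step blurs into the next. A hidden visit then costs $O(q)$ per epoch, and composition requires $q\approx\alpha/\sqrt w$. The descent takes about $1/(qd)=q^{-3/2}$ applicants.

**Parameters.** For $\alpha\in(0,1]$ and $\delta\in(0,1)$, set

$$\Lambda=\ln\frac{13w}{\delta},\qquad q=\frac{\alpha}{64\sqrt{w\Lambda}},\qquad b=\Big\lceil\frac{3\Lambda}{q}\Big\rceil,\qquad d=\frac1{\sqrt{\Lambda b}},$$

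$$z_\ell=\frac1{1+e^{d\ell-\Lambda}},\qquad \theta=q(1-e^{-d}),\qquad H=\Big\lceil\frac{2\Lambda+\ln(1/\theta)}{\theta}\Big\rceil .$$

**Snuffy algorithm.** Each epoch has a global pool with $g=N$ guaranteed seats, and one pool per impression site with $g=n$. Pools use independent coins. Big Bird's per-action domain cap is unchanged.

```
def pool.apply():                        // initially k = 0, level = 0
    k += 1
    if k <= g:     return ADMIT
    if k >  g + H: return REFUSE
    verdict = ADMIT with probability z[level], else REFUSE
    with probability q, independently: level += 1
    return verdict

def measureConversion(site, request):
    for each epoch e that the request matches:
        if seat[e][site] is undefined:
            sponsor = impression site of the latest relevant impression in e
            seat[e][site] = impPool[e][sponsor].apply()
            if seat[e][site] == ADMIT:
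                seat[e][site] = globalPool[e].apply()
        keep e iff seat[e][site] == ADMIT
                   and quota[e][site].tryConsume(request.cost)
    return the attribution function on the kept epochs
```

### 4.3 Resilience Guarantee

> **Theorem 4.1 (Utility and resilience; proof in §B.1).** Snuffy is faithful. In any epoch, $N^{\rm adv}$ sites with $M^{\rm adv}$ distinct sponsors make at most $\min\big(N^{\rm adv},\,M^{\rm adv}(n+H)\big)$ applications to the global pool.

Each application stands for $\epsilon$ of global budget. This is the depletion bound of [1, Thm. 4.1(i)] with impression-site quota $(n+H)\epsilon$.

### 4.4 Privacy Guarantee

> **Theorem 4.2 (Snuffy protects impressions and conversions; proof in §B.1).** Snuffy is $(\alpha,\delta)$-conversion-private and has headroom
> $$H=O\Big((w/\alpha^2)^{3/4}\,\log^3\frac{2w}{\alpha\delta}\Big).$$

The bound does not depend on the number of sites or visits. Conversion privacy holds even if the coalition sees its verdicts directly.

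### 4.5 Optimality

Call a manager *local* if it has the following property on fixed request sequences. Whenever all requests that match $e$ have window $\{e\}$, the joint law of their reports depends only on $e$, on $F_e$, and on those requests in order.

This is a weak form of the two design rules in §2.2. It allows dependence on site names and allows coins shared across epochs. Big Bird and Snuffy are both local.

> **Theorem 4.3 (The exponent 3/4 is optimal; proof in §B.3).** There is an absolute constant $c>0$ such that the following holds. With infinitely many sites and $\alpha\in(0,1]$, every faithful, local, $(\alpha,\delta)$-conversion-private manager with headroom $H$ satisfies
> $$H+1\ \ge\ c\,\epsilon^{7/2}\,\big(\alpha^2/w+\delta\big)^{-3/4}.$$

For fixed $\epsilon$ and $\delta\le\alpha^2/w$, this matches Thm. 4.2 up to its logarithmic factor.

In one epoch, hiding a visit amounts to deleting one term from the sequence of answers. That sequence must move from served to unserved without any single deletion being noticeable. The following inequality limits how fast it can do so.

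> **Lemma 1 (Deletion inequality; proof in §B.2).** Let $X_1,\dots,X_{m+1}$ be random bits, and let $P_j$ be the law of the string with $X_j$ deleted. Let $\gamma,\eta>0$. Suppose that $\|\sqrt{P_j}-\sqrt{P_k}\|_2\le\eta$ for all $j,k$, and that $\mathbb EX_1-\mathbb EX_m\ge\gamma$. Then, for an absolute constant $c>0$,
> $$m\ge c\,\gamma^{5/2}\eta^{-3/2}.$$

Locality cannot be dropped from Thm. 4.3.

> **Theorem 4.4 (Counting all visits helps; proof in §B.4).** Suppose the device handles at most $T$ visits, and let $\delta\in(0,1/2]$. Some faithful manager is $(1,\delta)$-conversion-private with headroom $O\big(\sqrt w\,\log^{3/2}(wT/\delta)\big)$.

The proof of Thm. 4.3 uses only $O(N+(H+1)/\epsilon)$ visits. For fixed $N$ and $\epsilon$, the two theorems therefore give a separation with $T$ and $1/\delta$ polynomial in $w$.

**Limitations.** Snuffy settles a rate. Its constants are far too large for a single-digit global budget, and we have not implemented it. For realistic $w$, the partial grants of Thm. 3.2 are the usable repair. We do not model intermediaries, or effects of the hidden visit on later impressions. We also do not determine the optimal headroom of nonlocal managers under approximate DP.

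## 5 Additional Related Work

**Leakage through allocation.** Angel, Kannan and Ratliff [4] showed that allocators reveal the presence of other clients, and they built private allocators. Chen et al. [5] improved the DP constructions. Cookie Monster observes that remaining budgets must be kept hidden [2]. The general side channel is thus known. Here one secret touches $w$ nonrenewable resources, and each verdict is due immediately. We know of no earlier bounds for this setting.

**Private queries and streams.** Analyst privacy [6, 7] hides one analyst's queries from others at a central curator. Cohen et al. [8] study monitoring a single threshold with public time steps, including a jointly private variant. Andersson et al. [9] study counting when an insertion shifts later events, which is the difficulty in §4.1. Our bounds concern $w$ counters at once.

**Techniques.** By Ryll-Nardzewski's theorem [10], an infinite sequence whose law is invariant under deletions is a mixture of i.i.d. sequences. Lemma 1 is a quantitative relative, proved with an identity in the style of Stein's method [14]. The signed sum in §B.3 comes from fingerprinting lower bounds [11], and §A.2 uses group privacy as packing arguments do [18]. Snuffy combines subsampling [15] with binomial noise [16]. Thm. 4.4 combines the sparse vector technique [12] with a random partition of the stream, in the spirit of [17].

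## 6 Conclusions

A shared budget protects impressions and exposes the conversions that spend it. Under pure DP on the open web, the unavoidable loss is exactly $w\epsilon$, and Big Bird's all-or-nothing debits enlarge it. Under approximate DP, a local manager can hide a visit with headroom $\tilde\Theta(w^{3/4})$ and no less. A privacy analysis of a shared budget should state a guarantee for conversions alongside the one for impressions.

## References

1. P. Tholoniat, A. Caulfield, G. Cavicchioli, M. Chen, B. Case, A. Cidon, R. Geambasu, M. Lécuyer, M. Thomson. Big Bird: Resilient privacy budgeting across untrusted web domains. SOSP 2026. arXiv:2506.05290.
2. P. Tholoniat et al. Cookie Monster: Efficient on-device budgeting for differentially-private ad-measurement systems. SOSP 2024.
3. W3C. Attribution Level 1. Working Draft, 2026.
4. S. Angel, S. Kannan, Z. Ratliff. Private resource allocators and their applications. IEEE S&P 2020.
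5. J. Q. Chen, T. Wang, Z. Zhang, Y. Zhang, S. Jha, Z. Li. Differentially private resource allocation. ACSAC 2023.
6. C. Dwork, M. Naor, S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.
7. J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC 2013.
8. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.
9. J. D. Andersson, A. Chaturvedi, M. Henzinger, R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727.
10. C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. Colloq. Math. 4, 1957.
11. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
12. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
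13. S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC 2021.
14. C. Stein. *Approximate Computation of Expectations.* IMS, 1986.
15. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
16. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. Eurocrypt 2006.
17. C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. Asiacrypt 2015.
18. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

## A Conversion Privacy Analysis (§3 Proofs)

We use one standard fact throughout. Fix the coins of the manager and the coalition, and fix a transcript of answers. The coalition's requests are then the same in the two worlds being compared. The absolute log-ratio of the transcript's densities is at most the total $\ell_1$ distance between the two sequences of reports. For nonadaptive requests and a deterministic manager, this bound is attained.

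### A.1 The Cascade

*Proof of Thm. 3.1.* Put $k=G-n+1$, and take impression sites $i_1,\dots,i_{k+1}$ with suitable ads in each of the $w$ epochs. Every request below has value equal to its cost if it finds a relevant impression, and value 0 otherwise.

The hidden request comes first and matches $i_1$ in every epoch. It takes $a$ from each global budget. It takes between $a$ and $2a$ from each quota of $i_1$, depending on which sensitivity bound of [1] is used. The coalition then does the following for each epoch, using single-epoch windows.

1. Each of $n-1$ sites sends one request that matches all of $i_1,\dots,i_{k+1}$ and takes $\epsilon$ from each of their quotas. Its cost is $\epsilon$, or $\epsilon/2$ under the looser sensitivity bound. These requests succeed in both worlds.
2. For $j=1,\dots,k$, a fresh site requests cost $\epsilon$ on $i_j$ alone, and then cost $\epsilon$ on $i_{j+1}$ alone. The very last request has cost $\epsilon-a$ instead.

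After step 1, each impression site has $\epsilon$ left, except that $i_1$ has less in world 1. The global budget has at least $k\epsilon$ left in world 0, and at least $k\epsilon-a$ in world 1.

In world 0, each site's first request succeeds. Its second fails on its own quota, which leaves $i_{j+1}$ untouched. In world 1, each site's first request fails. Its second succeeds, and for $j<k$ it exhausts $i_{j+1}$. The reports thus differ by $2k\epsilon-a$ per epoch.

For the upper bound, decisions can differ only in the $w$ epochs available to the hidden visit. A differing decision moves a report by at most the amount charged in the world that accepts it. Each world charges at most $G\epsilon$ per epoch. ∎

### A.2 The Optimal Pure Guarantee

Our lower bounds use a *probe device*. Each of its last $w$ epochs holds one ad for each conversion site involved, and each such site has its own impression site. A *probe* of $e$ has window $\{e\}$ and cost $\epsilon$. Its value is $\epsilon$ if $F_e$ contains the requester's ad, and 0 otherwise. All visits occur in the last epoch.

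**Lemma 2.** *Let $\rho,\rho'$ be random vectors, and let $Z$ be independent unit Laplace noise. If $\rho+Z$ and $\rho'+Z$ are $(\beta,0)$-close, then $\mathbb Ee^{\sum_i\rho_i}\le e^\beta\,\mathbb Ee^{\sum_i\rho'_i}$.*

*Proof.* For real $u$, the quantity $2e^x\Pr[u+Z_1>x]$ is nondecreasing in $x$ and tends to $e^u$. Apply closeness to the event that every coordinate exceeds $x$, and use monotone convergence. ∎

*Proof of Thm. 3.2, lower bound.* In experiment $j$, sites $j,\dots,K$ visit in order, and each probes all $w$ epochs. Let $R_j$ be the sum of the reports, and put $Y_j=\mathbb Ee^{R_j}$. Faithfulness gives $Y_{K-N+1}=e^{wN\epsilon}$.

In experiment $j$, site $j$ comes first, so its reports sum to exactly $w\epsilon$. Hiding its visit gives experiment $j+1$. Lemma 2 yields $Y_{j+1}\le e^{\alpha-w\epsilon}Y_j$, and hence

$$\ln Y_1\ge wN\epsilon+(K-N)(w\epsilon-\alpha).$$

If all $w$ epochs are emptied, every probe is normal and every report is 0. Emptying them one at a time and applying Lemma 2 gives $\ln Y_1\le w(N+H)\epsilon$. The two inequalities give $\alpha\ge\alpha^*$. For infinitely many sites, let $K\to\infty$.

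*Upper bound.* Put $r=H\epsilon/(K-N)$, with $r=0$ if $K=\infty$. A *meter* passes the smaller of the demand and its remaining capacity, and it never refunds. In each matched epoch $e$, process a request of cost $a$ as follows.

1. Pass $a$ through the site's own meter, of capacity $\epsilon$. The first $r$ that this meter ever passes is granted outright.
2. Split the rest equally among the matched impression sites, as suggested in [1, App. B]. Pass each share through that impression site's meter, of capacity $n(\epsilon-r)$.
3. Pass the sum of the results through a shared meter of capacity $N(\epsilon-r)$, and grant what it passes.

Let $y_e$ be the total grant. Report the expected value of $A$ when each matched epoch is kept independently with probability $y_e/a$. This report is 1-Lipschitz in each $y_e$, and emptying $F_e$ has the same effect as setting $y_e=0$.

Normal requests are granted in full. The grants in one epoch total at most $Kr+N(\epsilon-r)=(N+H)\epsilon$, or $N\epsilon$ if $K=\infty$. They do not depend on other epochs' impressions. So the manager is faithful and has headroom $H$. When $r=0$, steps 1 and 2 also limit $N^{\rm adv}$ sites using $M^{\rm adv}$ impression sites to $\min(N^{\rm adv}\epsilon,M^{\rm adv}n\epsilon)$.

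Now fix the coalition's requests and one epoch. After the hidden visit, each impression-site meter has passed at least as much in world 1 as in world 0. Later demands on these meters are identical, so this ordering persists. Each later request therefore offers no more to the shared meter in world 1.

The shared meter's cumulative input is the sum of what the impression-site meters have passed. It is therefore always at least as large in world 1. It follows that each later grant is no larger in world 1, while the shared meter's total output is no smaller. The coalition's losses thus sum to at most what the hidden visit took from the shared meter, which is at most $\epsilon-r$. Summing over epochs bounds the privacy loss by $w(\epsilon-r)=\alpha^*$. ∎

## B Hiding Conversions with Snuffy (§4 Proofs)

### B.1 Resilience and Privacy

*Proof of Thm. 4.1.* If a request is normal, then in each matched epoch its site was among the first $n$ applicants to its sponsor's pool and the first $N$ applicants to the global pool. Its own quota also suffices. For the second claim, each site applies at most once per epoch, and each impression-site pool admits at most $n+H$ sites. ∎

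An *ideal* pool omits the refusal at $k>g+H$. Let $\mu_\ell$ be the law of all future verdicts of an ideal pool at level $\ell$ with no guaranteed seats left.

**Lemma 3 (An extra step is hard to see).** *For every $\ell$ and every event $S$, we have $\mu_{\ell+1}(S)\le17\mu_\ell(S)+2e^{-\Lambda}$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be the i.i.d. step indicators. Let $\mu_\ell^\xi$ be the product law in which verdict $i$ admits with probability $z_{\ell+\xi_1+\dots+\xi_{i-1}}$.

Call $\xi$ good if $k=\xi_1+\dots+\xi_b\le2qb$. By Chernoff's bound, this fails with probability at most $e^{-qb/3}\le e^{-\Lambda}$. For good $\xi$, form $\xi'$ by changing a uniformly chosen zero among the first $b$ entries into a one. Each $\xi'$ arises from $k+1$ sequences. Its subprobability law therefore has density

$$\frac{1-q}{q}\cdot\frac{k+1}{b-k}\le\frac{3qb}{q\,b/2}=6$$

with respect to the law of $\xi$.

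The product laws $\mu^\xi_{\ell+1}$ and $\mu_\ell^{\xi'}$ differ in at most $b$ coordinates, where their log-odds differ by $d$. Under the first law, their log-likelihood ratio is a sum of at most $b$ independent terms. Each term has range $d$ and mean at most $d^2/8$. Since $bd^2=1/\Lambda$, the sum has mean below $1/4$. By Hoeffding's inequality it exceeds 1 with probability at most $e^{-9\Lambda/8}$. Hence

$$\mu^\xi_{\ell+1}(S)\le e\,\mu_\ell^{\xi'}(S)+e^{-\Lambda}.$$

Average over $\xi$ and $\xi'$, and use $6e<17$. ∎

We use advanced composition [12, Thm. 3.20]. A product of $k$ pairs of $(\epsilon_0,\delta_0)$-close laws is, for any $\delta'\in(0,1)$,

$$\Big(\epsilon_0\sqrt{2k\ln(1/\delta')}+k\epsilon_0(e^{\epsilon_0}-1),\ \ k\delta_0+\delta'\Big)\text{-close}.\tag{1}$$

*Proof of Thm. 4.2.* **Headroom.** Fix all pool coins and a transcript. Emptying $F_e$ changes no decision in another epoch. Epoch $e$ admits at most $N+H$ sites, each spending at most $\epsilon$. The reports therefore move by at most $(N+H)\epsilon$. The stated size of $H$ follows from $1/\theta\le2/(qd)=O(\Lambda q^{-3/2})$.

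**Removing the cutoff.** The hidden visit can apply only to a set of at most $2w$ pools that is fixed in advance. Make these pools ideal. Applicant $g+i+1$ meets a level distributed as $\mathrm{Bin}(i,q)$, and $z_\ell\le e^{\Lambda-d\ell}$. An ideal pool thus admits someone past the cutoff with probability at most

$$\sum_{i\ge H}e^\Lambda(1-\theta)^i\le e^{\Lambda-\theta H}/\theta\le e^{-\Lambda}.$$

The replacement changes each world's view by at most $2we^{-\Lambda}$ in total variation.

**One pool.** Condition on everything before the hidden visit, which has the same law in both worlds. In world 1, also condition on the hidden site's verdicts. These are independent of its step coins and of all later coins.

Consider a pool to which the hidden site applies. If no guaranteed seats remain, the later verdicts have law $\mu_\ell$ in world 0. In world 1 they have law $\nu_\ell=(1-q)\mu_\ell+q\mu_{\ell+1}$. Lemma 3 gives

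$$(1-q)\mu_\ell(S)\le\nu_\ell(S)\le(1+16q)\mu_\ell(S)+2qe^{-\Lambda}.$$

If $s\ge1$ guaranteed seats remain, world 0 has $s$ admissions followed by $\mu_0$. World 1 has $s-1$ admissions followed by $\mu_0$. Since $1-z_0\le e^{-\Lambda}$, the latter is within $e^{-\Lambda}$ in total variation of $s$ admissions followed by $\nu_0$. In both cases the two laws are $(16q,2e^{-\Lambda})$-close.

**All pools.** Given the conditioning, future verdict sequences are independent across pools. The rest of the view is the same randomized function of them in both worlds. Apply (1) with $k=2w$, $\epsilon_0=16q$, $\delta_0=2e^{-\Lambda}$ and $\delta'=e^{-\Lambda}$. The first parameter is at most $\alpha/2+\alpha^2/(4\Lambda)\le\alpha$. After averaging over the conditioning and restoring the cutoffs, the second is at most

$$(4w+1)e^{-\Lambda}+(1+e)\,2we^{-\Lambda}\le13we^{-\Lambda}=\delta.\qquad∎$$

### B.2 The Deletion Inequality

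*Proof of Lemma 1.* Below, $C$ denotes absolute constants. Total variation is at most $\|\sqrt P-\sqrt Q\|_2$. Comparing coordinate $i$ under $P_i$ and $P_{i+1}$ therefore gives

$$|\mathbb EX_i-\mathbb EX_{i+1}|\le\eta.\tag2$$

For $\varphi\ge0$, the inequality $u-v\le2\sqrt u(\sqrt u-\sqrt v)$ and Cauchy–Schwarz give

$$\mathbb E_{P_j}\varphi-\mathbb E_{P_k}\varphi\le2\eta\sqrt{\mathbb E_{P_j}\varphi^2}.\tag3$$

If $\gamma<8\eta$, the claim holds for small $c$ because $m\ge1$. Otherwise, choose a power of two $B$ with $\gamma/(16\eta)<B\le\gamma/(8\eta)$. Then $B\eta\le1$, and (2) gives $m\ge8B$.

For $b\le p\le m-b$, define a block difference and a slope:

$$W_{b,p}=\sum_{i=p-b+1}^{p}X_i-\sum_{i=p+1}^{p+b}X_i,\qquad V_{b,p}=W_{b,p}/b^2.$$

Sums over $p$ run over this range.

**Step 1: the slopes add up to the drift.** Let $\bar X_p$ be the mean of $X_{p-B+1},\dots,X_p$. Then $V_{B,p}=(\bar X_p-\bar X_{p+B})/B$. The sum over $p$ telescopes to a weighted average of the first $2B$ bits minus a weighted average of $X_{m-2B+1},\dots,X_m$. By (2),

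$$\sum_p\mathbb EV_{B,p}\ge\gamma-4B\eta\ge\gamma/2.\tag4$$

**Step 2: steep slopes are rare.** Fix $b$, $p$ and $L\ge8$. Put $t=Lb^{-3/2}$ and $u=\mathbb E(V_{b,p}/t-1)_+$. We claim that

$$\Pr[V_{b,p}>t/4]\le C\big(L^{-8}+b^2\eta^2+b\eta\sqrt u\big).\tag5$$

For $p-b+1\le j\le p+b+1$, let $W^{(j)}$ be the statistic $W_{b,p}$ computed after deleting $X_j$. Write $W=W^{(p+1)}$ for the middle deletion. Then

$$W^{(j)}-W=\begin{cases}X_{p+1}-X_j,&j\le p,\\ X_j-X_{p+1},&j\ge p+2.\end{cases}$$

These $2b$ differences lie in $[-1,1]$. The middle bit cancels from their sum, so

$$\sum_{j\ne p+1}(W^{(j)}-W)=-W.\tag6$$

Define $f(x)=x^8(1+x)^{-15/2}$ for $x>0$, and $f(x)=0$ otherwise. This function is nondecreasing and twice continuously differentiable. For $x>0$, we have $xf'/f\in[1/2,8]$ and $(f'/f)'<0$. Hence $f''\le64f/x^2$. Also, $f\le\min(x^8,\sqrt x)$.

Put $D=L\sqrt b$ and $x=W/D$. Taylor's theorem and (6) give

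$$\sum_{j\ne p+1}\big[f(W^{(j)}/D)-f(x)\big]\le-xf'(x)+L^{-2}\sup_{|y-x|\le1/L}f''(y)_+ .$$

If $x\ge2^9/L$, then $y\in[x/2,2x]$ and $f''(y)\le2^{16}f(x)/x^2$. The last term is then at most $f(x)/4$. If $x<2^9/L$, then $f''(y)\le64y_+^6\le CL^{-6}$. In either case, the right side is at most $-f(x)/4+CL^{-8}$.

By (3), each summand on the left has expectation at least $-2\eta\sqrt{\mathbb Ef(x)^2}$. Therefore

$$\mathbb Ef(x)\le CL^{-8}+16b\eta\sqrt{\mathbb Ef(x)^2}.\tag7$$

Since $W_{b,p}=W^{(p+b+1)}$, we have $|V_{b,p}/t-x|\le1/8$. For $x\le4$ we have $f(x)^2\le2f(x)$. For $x>4$ we have $f(x)^2\le x\le2(V_{b,p}/t-1)$. Thus $\mathbb Ef(x)^2\le2\mathbb Ef(x)+2u$.

Substitute this into (7), and use $16b\eta\sqrt{2\mathbb Ef}\le\frac12\mathbb Ef+256b^2\eta^2$. This bounds $\mathbb Ef(x)$ by the right side of (5). Finally, $V_{b,p}>t/4$ implies $f(x)\ge f(1/8)$, so Markov's inequality proves (5).

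**Step 3: summing over scales.** For $b=1,2,4,\dots,B$, put

$$r=b/B,\qquad L_b=8r^{-1/4},\qquad t_b=L_bb^{-3/2}=8B^{-3/2}r^{-7/4},$$

$$\Phi_b=\frac1m\sum_p\mathbb E(V_{b,p}-t_b)_+ .$$

Since $t_1\ge8$, we have $\Phi_1=0$. Splitting each block in half gives

$$V_{2b,p}=\tfrac14\big(V_{b,p-b}+2V_{b,p}+V_{b,p+b}\big).$$

By convexity and $t_b/4\le t_{2b}\le t_b$,

$$\Phi_{2b}\le\frac1m\sum_p\mathbb E(V_{b,p}-t_{2b})_+\le\Phi_b+\frac{t_b}m\sum_p\Pr[V_{b,p}>t_b/4].$$

Applying (5), and then Cauchy–Schwarz over $p$, gives

$$\Phi_{2b}\le\Phi_b+Ct_b\big(L_b^{-8}+b^2\eta^2\big)+Cb\eta\sqrt{t_b\Phi_b}.$$

Now $L_b^{-8}\le r^2$ and $b\eta\le r$. With $\Psi_b=B^{3/2}\Phi_b$, we obtain

$$\Psi_{2b}\le\Psi_b+Cr^{1/4}+Cr^{1/8}\sqrt{\Psi_b},\qquad\text{so}\qquad1+\Psi_{2b}\le(1+Cr^{1/8})(1+\Psi_b).$$

The values $r^{1/8}$ form a geometric series, so $\Psi_B\le C$. By (4),

$$\gamma/2\le m(t_B+\Phi_B)\le CmB^{-3/2}.$$

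The lemma follows from $B>\gamma/(16\eta)$. ∎

### B.3 The Lower Bound for Local Managers

*Proof of Thm. 4.3.* Put

$$p_0=\tfrac12e^{-\epsilon},\qquad\gamma=\tfrac12\big(\tfrac12-p_0\big)\ge\frac\epsilon8,\qquad m_0=\Big\lceil\frac{(H+1)\epsilon}{2\gamma^2}\Big\rceil\le\frac{33(H+1)}{\epsilon}.$$

Use the probe device. First, $N-1$ filler sites visit. Then $m_0+1$ further sites visit in uniformly random order. Every site probes every epoch. Choose one of the $w$ epochs, $e$, uniformly. Let $X_i$ indicate that the $i$-th further site's answer for $e$ exceeds $\epsilon$. Let $P_j$ be the law of $X$ with $X_j$ deleted.

**The bits must drift.** The first further site is served exactly, so $\mathbb EX_1=1/2$.

Fix $e$ and the order, and compare with the device on which $F_e$ is empty. On that device all probes of $e$ are normal and report 0. The corresponding bits, including the fillers' bits, are i.i.d. with mean $p_0$. On the probe device the fillers' reports are constant, so their bits are fair and independent of $X$.

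Write $\Pi$ for the law of $m_0+1$ i.i.d. bits with mean $p_0$. Apply impression privacy to the event that all filler bits are 1 and $X=x$:

$$2^{-(N-1)}\Pr[X=x]\le e^{(N+H)\epsilon}p_0^{N-1}\,\Pi(x).$$

Thus $\Pr[X=x]\le e^{(H+1)\epsilon}\Pi(x)$, and this survives averaging over $e$ and the order. Relative entropy with respect to a product law is superadditive. Pinsker's inequality then gives

$$2\sum_i(\mathbb EX_i-p_0)^2\le(H+1)\epsilon.$$

So some $m\le m_0$ has $\mathbb EX_m\le p_0+\gamma$, and hence $\mathbb EX_1-\mathbb EX_m\ge\gamma$.

**Deletions must be nearly invisible.** Fix $j$, and hide the visit of the $j$-th further site. Draw independent uniform signs $s_1,\dots,s_w$, and let the hidden site probe only the epochs with $s_e=1$. Let $X^e$ be the string of the other $m_0$ sites' bits for epoch $e$.

Let $Q$ be the law of $X^e$ in world 0, averaged over $e$ and the order. It does not depend on $j$, because deleting one entry of a uniformly random order leaves a uniformly random tuple. In world 1, locality shows that the averaged law is $P_j$ given $s_e=1$, and $Q$ given $s_e=-1$. Define

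$$g=\frac{P_j-Q}{P_j+Q},\qquad\Delta=\sum_x\frac{(P_j(x)-Q(x))^2}{P_j(x)+Q(x)},\qquad U=\sum_es_e\,g(X^e).$$

Then $|U|\le w$, and in world 1 we have $\mathbb E_1U=w\Delta/2$. In world 0 the signs are independent of the answers. So $\mathbb E_0U=0$ and $\mathbb E_0U^2=w\,\mathbb E_Qg^2\le w\Delta$. It follows that $\mathbb E_0U_+=\mathbb E_0U_-\le\frac12\sqrt{w\Delta}$.

Conversion privacy holds for each choice of signs and order, so the two laws of $U$ are $(\alpha,\delta)$-close. Integrating tails gives $\mathbb E_1U_+\le e^\alpha\mathbb E_0U_++\delta w$ and $\mathbb E_1U_-\ge e^{-\alpha}\mathbb E_0U_--\delta w$. Hence

$$w\Delta/2\le\sinh(\alpha)\sqrt{w\Delta}+2\delta w.$$

Solving this inequality yields

$$\|\sqrt{P_j}-\sqrt Q\|_2^2\le\Delta\le4\sinh^2(\alpha)/w+8\delta\le8(\alpha^2/w+\delta).$$

Any two of the $P_j$ are therefore within $\eta=\sqrt{32(\alpha^2/w+\delta)}$ in this distance. Taking marginals does not increase it, so Lemma 1 applies to $X_1,\dots,X_{m+1}$. It gives

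$$33(H+1)/\epsilon\ \ge\ m\ \ge\ c\,(\epsilon/8)^{5/2}\eta^{-3/2}.\qquad∎$$

### B.4 A Manager That Counts All Visits

We use two published facts. First, AboveThreshold with parameter $\epsilon_0$ is $\epsilon_0$-DP for adaptive queries of sensitivity 1. Over $T$ queries, with probability at least $1-\beta$, all its comparisons with the threshold are correct up to error $8\ln(2T/\beta)/\epsilon_0$ [12, Thms. 3.23–3.24]. Second, bound (1) holds for concurrently run interactive mechanisms when $\delta_0=0$ [13].

*Proof of Thm. 4.4.* Put $R=\lceil10\ln(T/\delta)\rceil+1$. Cut the sequence of all visits into rounds with i.i.d. lengths $g_1,\dots,g_T$, where $\Pr[g]\propto e^{-|g-R|/10}$ on $\{1,\dots,2R-1\}$.

Each epoch runs its own AboveThreshold, with $\epsilon_0=1/(40\sqrt{w\ln(1/\delta)})$ and threshold $N+H/2$. After every round, it is queried on the number of sites that have matched the epoch. A new site is admitted to the epoch, with quota $\epsilon$, if the test has not yet fired. Two overrides apply: the first $N$ sites are always admitted, and sites after the $(N+H)$-th never are. Faithfulness and headroom $H$ follow as for Snuffy.

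A count grows by less than $2R$ per round. Take $\beta=\delta/w$ and a sufficiently large $H=O(R+\ln(wT/\delta)/\epsilon_0)$. Except with probability $\delta$, no override changes a verdict in the epochs that the hidden visit matches. We may remove the overrides in those epochs at that cost in total variation.

Except with probability $O(\delta)$, no round has length 1 or $2R-1$. Let $\phi(\mathbf g)$ shorten by one the round that contains the hidden visit. World 1 with lengths $\mathbf g$ and world 0 with lengths $\phi(\mathbf g)$ group the coalition's visits identically. Their counts differ by at most 1, in at most $w$ epochs. By concurrent composition, the two views are $(0.1,\delta)$-close.

A sequence with no extreme length has one or two preimages under $\phi$. It has two only when the hidden position lies on a boundary between rounds. Each preimage has probability within a factor $e^{0.1}$ of the sequence's own. So $\phi(\mathbf g)$ and $\mathbf g$ are $(\ln2+0.1,\,O(\delta))$-close.

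Combining the two comparisons gives $(\ln2+0.2,\,O(\delta))$-closeness of the views. Since $\ln2+0.2<1$, rescaling $\delta$ by a constant completes the proof. ∎
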